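\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Null}{\mathcal{H}_0}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal Quantile Tests under a Density Ratio Model:\\ Where Parametric Efficiency Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small sample is often accompanied by a much larger base sample from a related population. When a density ratio model (DRM) links the two, Zhang and Chen (2023) showed that quantiles of the small-sample population can be estimated with the asymptotic variance of a parametric submodel. We determine how far this equivalence extends to one-sided quantile tests that keep their level over the whole DRM. For continuous populations and a continuous, nondegenerate basis function, we find the highest power attainable with an unlimited base sample. It is that of the parametric submodel enlarged by a mass at infinity. When both sample sizes and their ratio diverge, we find the optimal Bahadur slope and attain it with a $p$-value that is valid in finite samples. The same $p$-value attains the parametric Hodges--Lehmann exponent. The Bahadur slope is not always parametric. If the submodel is regular and the basis is unbounded in the tail being tested, it stays bounded as the hypothesis recedes, while the parametric slope diverges. For identical normal populations and the $1\%$ tail, the two slopes are equal until the hypothesized quantile is about $0.105$ standard deviations beyond the true one, and differ from then on. For an unbounded basis and a regular submodel with a member strictly inside the null hypothesis, the exactly calibrated empirical likelihood ratio test has slope zero.
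\end{abstract}

\section{Introduction}

Many decisions rest on a guarantee about a tail quantile. An engineer must certify that at most $5\%$ of a product is weaker than a design value, or a regulator that a loss exceeds a reserve at most $1\%$ of the time. The population of interest often supplies few observations, while a related population supplies many. A parametric model gives strong guarantees from few observations, at the risk of being wrong. The sign test carries no such risk, but it makes no use of the second population.

The density ratio model (DRM) of \citet{anderson} lies between these choices. It connects a base distribution $G_0$ and a target distribution $G_1$ through
\begin{equation}\label{DRM}
\dd G_1(y)=\exp\{\eta+\beta^\top q(y)\}\,\dd G_0(y),
\end{equation}
where the basis function $q$ is given and $G_0$ is unspecified. Let $n_0$ and $n_1$ be the two sample sizes. \citet{chenliu} established the efficiency gain of DRM-based quantile estimators when these are comparable. \citet{zc} proved that when $n_0/n_1\to\infty$, the estimators for $G_1$ have the same asymptotic variances as in the exponential family obtained by treating $G_0$ as known.

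This raises a question. Does a large enough base sample also deliver the \emph{guarantees} of the parametric model? An example shows that it need not. Take one of the simulation designs of \citet{zc}: both populations are standard exponential, $q(y)=y$, and $n_1=100$. We wish to certify at level $0.05$ that the $99\%$ quantile, whose true value is $\log100$, is below $\log1000$. The parametric test has power above $0.99$. We shall see that every test of level $0.05$ over the DRM has power below $0.13$, whatever the value of $n_0$. The obstruction is the pair
\[
F_1=\kappa\,\mathrm{Exp}(1)+(1-\kappa)\,\mathrm{Unif}[M,M+1],\qquad \dd F_0(y)\propto e^{-y/\sqrt M}\,\dd F_1(y).
\]
It satisfies the DRM, and $F_0$ tends to $\mathrm{Exp}(1)$ in total variation as $M\to\infty$. No base sample of a given size can therefore exclude the second component of $F_1$.

In this article we show that components of this kind are the only obstruction, and we compute their exact cost. For a continuous basis with no level set of $v^\top q$ of positive length, our results are as follows.
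\begin{itemize}
\item For fixed $n_1$ exceeding the dimension of $q$, we identify the limit of the highest attainable power as $n_0\to\infty$ (Theorem~\ref{thm:finite}).
\item When $n_1\to\infty$ and $n_0/n_1\to\infty$, we identify the optimal Bahadur slope. One finite-sample valid $p$-value attains both this slope and the parametric Hodges--Lehmann exponent, with no moment conditions (Theorem~\ref{thm:slope}).
\item For a regular submodel, the optimal slope is parametric for all hypothesized values if and only if $q$ is bounded in the relevant tail. Under an explicit condition, a truncated moment equation locates the point at which the two slopes separate (Theorem~\ref{thm:threshold}).
\item For an unbounded basis and a regular submodel with a member strictly inside the null hypothesis, the exactly calibrated empirical likelihood (EL) ratio test has slope zero as $n_0/n_1\to\infty$. By this measure it is worse than the sign test (Theorem~\ref{thm:EL}).
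\end{itemize}

The existing work on a dominant base sample concerns limits at a fixed pair of populations. Besides \citet{zc}, it includes \citet{owen} on imbalanced logistic regression, \citet{ycchen} on convergence rates with a massive auxiliary sample, and \citet{ma} on limits for a transport cost whose first-order term may vanish. The EL ratio test for quantiles under the DRM, with its chi-square limit for comparable sample sizes, is due to \citet{zzc}. None of these results is contradicted here, because our least favourable pairs change with $n_0$. We know of no earlier determination of the power envelope or the large-deviation exponents in this problem.

Several of our ideas have classical sources. Hiding mass far away is the device of \citet{bs}. The same effect appears in minimum-divergence problems with a mean constraint \citep{ht}, and our description of the limiting model is related to the closures of exponential families studied by \citet{cm}. Our $p$-value is the multinomial test of \citet{hoeffding} on a slowly refining partition, as in \citet{tusnady}. For moment models, \citet{kitamura} proposed a large-deviation optimality theory for EL, and \citet{kss} showed that its control of the type I error requires restrictions on the null hypothesis.

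Section~\ref{sec:problem} states the problem, and Section~\ref{sec:para} records the parametric benchmarks. Section~\ref{sec:DRM} contains the main results. Section~\ref{sec:examples} works them out for normal and exponential populations, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{The research problem}\label{sec:problem}

Let $\X$ be an open interval and let $q:\X\to\R^d$ be continuous. The constant is not included in $q$. The DRM is the set of all pairs $(F_0,F_1)$ of distributions on $\X$ that have Lebesgue densities and satisfy \eqref{DRM} for some $(\eta,\beta)$. We observe independent i.i.d.\ samples of sizes $n_0$ and $n_1$ from a true pair $(G_0,G_1)$ in the DRM, whose parameter is $\beta^*$. The target sample is $y_1,\dots,y_{n_1}$, and $n=n_0+n_1$.

Fix $p\in(0,1)$ and $x\in\X$, and write $A=\X\cap[x,\infty)$ and $B=\X\setminus A$. We test
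\[
\Null=\{(F_0,F_1)\text{ in the DRM}: F_1(A)\ge p\},
\]
and we assume throughout that $G_1(A)<p$. In terms of the upper quantile $\xi(F)=\sup\{t:F([t,\infty))\ge p\}$, the hypothesis is $\xi(F_1)\ge x$. Lower quantiles are covered by reflection.

A test $\phi$, possibly randomized, has level $\alpha$ if $\sup_{\Null}\E\phi\le\alpha$. A $p$-value $P_n$ is valid if $\{P_n\le\alpha\}$ has level $\alpha$ for every $\alpha$. We use two standard measures of efficiency, both evaluated at the true pair. The \emph{Bahadur slope} is the limit in probability of $-n_1^{-1}\log P_n$ \citep{bahadur}; we omit the customary factor 2. The \emph{Hodges--Lehmann exponent} is the limit of $-n_1^{-1}\log\Pr(P_n>\alpha)$ for fixed $\alpha$ \citep{hl}.

Let $D(\cdot\|\cdot)$ denote the Kullback--Leibler divergence. The sign test ignores the base sample, is valid, and has slope
\[
I_{\rm sign}=G_1(A)\log\frac{G_1(A)}{p}+G_1(B)\log\frac{G_1(B)}{1-p}.
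\]
Our problem is to find how much the base sample can add.

\section{Testing efficiency under a parametric submodel}\label{sec:para}

Following \citet{zc}, we take as benchmark the submodel in which $G_0$ is known. Put
\[
Z(\beta)=\int e^{\beta^\top q}\,\dd G_0,\qquad \Theta=\{\beta:Z(\beta)<\infty\},\qquad \dd G^\beta=Z(\beta)^{-1}e^{\beta^\top q}\,\dd G_0 .
\]
The submodel is \emph{regular} if $\Theta$ is open. With $K(\beta)=D(G_1\|G^\beta)$, define
\begin{align*}
I&=\inf\{K(\beta):\beta\in\Theta,\ G^\beta(A)\ge p\},\\
I_{\rm HL}&=\inf\{D(G^\beta\|G_1):\beta\in\Theta,\ G^\beta(A)\ge p\},
\end{align*}
where $\inf\emptyset=\infty$. These are the classical upper bounds on the Bahadur slope and the Hodges--Lehmann exponent in the submodel. Both are attained there when the submodel is regular; see the remark after the proof of Theorem~\ref{thm:slope}. If a large base sample were as good as knowing $G_0$, both would also be attained under the DRM.

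\section{Testing efficiency under the DRM}\label{sec:DRM}

We use the following conditions.
\begin{enumerate}
\item[(i)] $n_1\to\infty$ and $n_0/n_1\to\infty$.
\item[(ii)] For every $v\ne0$ and $s\in\R$, the set $\{y:v^\top q(y)=s\}$ has Lebesgue measure zero.
\end{enumerate}
Condition (ii) holds when the components of $q$ are analytic and, together with the constant, linearly independent. This includes $y$, $(y,y^2)$ and $(y,\log y)$.

\subsection{The power attainable with an unlimited base sample}

Call a unit vector $v$ a \emph{tail direction} if $q(t_j)/\|q(t_j)\|\to v$ for some $t_j\in A$ with $\|q(t_j)\|\to\infty$. Let
\[
\C=\{\beta:\beta^\top v\ge0\text{ for some tail direction }v\}.
\]
This cone does not depend on $x$. It is empty if $q$ is bounded on $A$, and it contains $0$ otherwise. For $\beta\in\Theta$ define
\[
\kappa(\beta)=
\begin{cases}
1,& G^\beta(A)\ge p,\\
(1-p)/G^\beta(B),& G^\beta(A)<p\text{ and }\beta\in\C,\\
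0,&\text{otherwise.}
\end{cases}
\]
In the middle case, $\kappa(\beta)$ is the weight left on $G^\beta$ after just enough mass has been moved to the far end of $A$ to satisfy the hypothesis.

The next lemma describes the null pairs whose base distribution is close to $G_0$. Let $\bar\X$ be $\X$ with its two endpoints adjoined, and let $S$ be the support of $G_0$ in $\X$. Weak convergence always refers to the compact space $\bar\X$.

\begin{lemma}\label{lem:limit}
Assume Condition (ii).
\begin{enumerate}
\item If $\kappa(\beta)>0$, there are compactly supported pairs $(F_0^j,F_1^j)\in\Null$, distributions $V_j$ and numbers $\kappa_j\to\kappa(\beta)$ such that $F_1^j\ge\kappa_jV_j$, and such that $F_0^j\to G_0$ and $V_j\to G^\beta$ in total variation.
\item Suppose that $(F_0^j,F_1^j)\in\Null$, and that $F_0^j\to G_0$ and $F_1^j\to R$ weakly. Then either
\begin{enumerate}
\item the restriction of $R$ to $S$ is carried by a set $\{v^\top q=s\}$ with $v\neq0$; or
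\item the restriction of $R$ to $\X$ equals $aG^\beta$, where $\beta\in\Theta$ and $0<a\le\kappa(\beta)$.
\end{enumerate}
\end{enumerate}
\end{lemma}

The lemma suggests the following power envelope, in which $\psi$ ranges over tests based on the target sample alone:
\[
\pi(\alpha)=\sup\big\{\E_{G_1}\psi:\ \kappa(\beta)^{n_1}\E_{G^\beta}\psi\le\alpha\text{ for all }\beta\in\Theta\big\}.
\]
The parametric envelope keeps only the constraints with $\kappa(\beta)=1$.

\begin{theorem}\label{thm:finite}
Assume Condition (ii), and let $0<\alpha<1$.
\begin{enumerate}
\item For all sample sizes, every test $\phi$ and every $\beta\in\Theta$,
\begin{equation}\label{finite}
\sup_{\Null}\E\phi\ \ge\ \kappa(\beta)^{n_1}\,\E_{G_0,G^\beta}\phi .
\end{equation}
Hence no test of level $\alpha$ has power above $\pi(\alpha)$. If $\beta^*\in\C$, then
\begin{equation}\label{simple}
\pi(\alpha)\le\alpha\Big\{\frac{1-G_1(A)}{1-p}\Big\}^{n_1}.
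\end{equation}
\item For fixed $n_1>d$, the supremum of the power at $(G_0,G_1)$ over tests of level $\alpha$ tends to $\pi(\alpha)$ as $n_0\to\infty$.
\end{enumerate}
\end{theorem}

The bound uses only compactly supported null pairs, each of which satisfies the moment conditions of \citet{zc}. In the introductory example $\beta^*=0\in\C$, and \eqref{simple} gives $0.05\,(0.999/0.99)^{100}<0.13$.

\subsection{Optimal exponents under the DRM}

Define
\begin{equation}\label{J}
J=\inf_{\beta\in\Theta}\{K(\beta)-\log\kappa(\beta)\}.
\end{equation}
Clearly $J\le I$. We now construct a $p$-value with slope $J$ that uses no knowledge of the true pair.

Fix a homeomorphism from $\X$ to $(0,1)$, and divide $\X$ into $k=\lceil\sqrt{n_1}\,\rceil$ intervals whose images have equal length. Let $D_k$ be the divergence between the vectors of cell probabilities. Let $\hat F_0$ be the empirical distribution of the first $m_0=\min(n_0,n_1^2)$ base observations, and $\hat F_1$ that of the target sample. Put
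\begin{align}
\Lambda_n&=\inf_{(F_0,F_1)\in\Null}\big\{m_0D_k(\hat F_0\|F_0)+n_1D_k(\hat F_1\|F_1)\big\},\nonumber\\
\hat P_n&=\min\big\{1,\ (m_0+1)^k(n_1+1)^ke^{-\Lambda_n}\big\}.\label{pvalue}
\end{align}

\begin{theorem}\label{thm:slope}
The $p$-value $\hat P_n$ is valid for all sample sizes. Under Conditions (i) and (ii):
\begin{enumerate}
\item every valid $p$-value $P_n$ satisfies $\Pr(P_n\le e^{-cn_1})\to0$ for all $c>J$;
\item $\hat P_n$ has Bahadur slope $J$;
\item for every $\alpha\in(0,1)$, $\hat P_n$ has Hodges--Lehmann exponent $I_{\rm HL}$.
\end{enumerate}
\end{theorem}

Part 3 extends the parametric efficiency found by \citet{zc} to the exponential rate of the type II error. Parts 1 and 2 show that the corresponding limit for the type I error is $J$, however fast $n_0$ grows.

The theorem also gives optimal upper confidence limits. Write $\hat P_n(x)$ and $J(x)$ to show the dependence on $x$, and note that $\hat P_n(x)$ is nonincreasing. The limit $\hat U=\sup\{x:\hat P_n(x)>\alpha\}$ covers $\xi(F_1)$ with probability at least $1-\alpha$ throughout the DRM. When $\alpha=e^{-cn_1}$, it satisfies $\Pr(\hat U\le x)\to1$ if $J(x)>c$. Any limit $U$ with this coverage yields a test $\{U<x\}$ of level $\alpha$, so $\Pr(U\ge x)\to1$ if $J(x)<c$.

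\subsection{When the optimal slope is parametric}

\begin{theorem}\label{thm:threshold}
Assume Condition (ii) and that the submodel is regular.
\begin{enumerate}
\item If $q$ is bounded on $A$, then $J=I$. Otherwise
\[
J\le D(G_1\|G_0)-\log(1-p)\quad\text{for every }x,
\]
whereas $I\to\infty$ as $x$ tends to the right endpoint of $\X$.
\item Fix $x$. If $\mathrm{Cov}_{G_1}(q,\ind_A)\ne0$, then $J=I$ for all $p>G_1(A)$ sufficiently close to $G_1(A)$.
\item Fix $x$, and suppose that $\beta^\circ\in\Theta$ solves
\begin{equation}\label{trunc}
\E_{G^{\beta^\circ}}[q(Y)\mid Y<x]=\E_{G_1}[q(Y)].
\end{equation}
The solution is then unique; put $p^\circ=G^{\beta^\circ}(A)$. If $p\le p^\circ$, then $J=I$. If $p>p^\circ$ and $\beta^\circ\in\C$, then
\[
J=K(\beta^\circ)+\log\frac{1-p^\circ}{1-p}<I .
\]
\end{enumerate}
\end{theorem}

The covariance condition in part 2 says that the asymptotic variance of the distribution estimator in Theorem 4.3 of \citet{zc} is positive. Under this condition the slopes are exactly equal on an interval. The reason is that a small tilt has quadratic cost, while hiding a small mass has linear cost. Part 3 identifies the point at which hiding mass becomes cheaper than tilting further. Beyond it, the least favourable tilt stays at $\beta^\circ$ and no longer depends on $p$.

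\subsection{The EL ratio test}

Let $z_1,\dots,z_n$ be the pooled observations. Up to a constant, the log-EL under the DRM is
\[
\ell=\sum_{i=1}^n\log(nw_i)+\sum_{j=1}^{n_1}\{\eta+\beta^\top q(y_j)\},
\]
where both $w_i$ and $w_i'=w_i\exp\{\eta+\beta^\top q(z_i)\}$ are positive weights that sum to one. Let $\hat\ell$ be its supremum, and let $\hat\ell_0$ be its supremum subject to $\sum_iw_i'\ind_A(z_i)\ge p$. Then $R_n=2(\hat\ell-\hat\ell_0)$ is the one-sided form of the statistic of \citet{zzc}. Its exact $p$-value $P_n^{\rm EL}$ is $\sup_{\Null}\Pr(R_n\ge r)$, evaluated at the observed value $r$.

\begin{theorem}\label{thm:EL}
Assume Conditions (i) and (ii). Suppose that $q$ is unbounded on $A$, that the submodel is regular, and that $G^\beta(A)>p$ for some $\beta\in\Theta$. Then $P_n^{\rm EL}$ has Bahadur slope zero.
\end{theorem}

Since $I_{\rm sign}>0$, no valid calibration of $R_n$ matches the slope of the sign test. The EL places mass only on observed points, so it overstates the evidence against a null pair whose distant component happened not to be sampled. The infimum in $\Lambda_n$ has no such restriction.

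\section{Efficiency for normal and exponential populations}\label{sec:examples}

We now solve \eqref{trunc} for the two families in the simulations of \citet{zc}. Write $\xi=\xi(G_1)$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $m(u)=\varphi(u)/\Phi(u)$ and $s(u)=m(u)\{u+m(u)\}$.

\begin{cor}\label{cor:examples}
Let $p\le0.1$ and $x>\xi$.
\begin{enumerate}
\item Let $G_0,G_1$ be exponential with means $\mu_0,\mu_1$, with $\X=(0,\infty)$ and $q(y)=y$. Put $a=p\log(1/p)/(1-p)$. Then $J=I$ if and only if
\[
x\le x_c=\xi\max\Big\{\frac1{1-a},\ \frac{\mu_0}{\mu_1}\Big\}.
\]
\item Let $G_0=N(\mu_0,\sigma_0^2)$ and $G_1=N(\mu_1,\sigma_1^2)$, with $\sigma_0\le\sigma_1$, $\X=\R$ and $q(y)=(y,y^2)^\top$. Put $z=\Phi^{-1}(1-p)$. Then $J=I$ if and only if
\[
x\le x_c=\mu_1+\sigma_1\frac{z+m(z)}{\sqrt{1-s(z)}} .
\]
\item In case 1 with $\mu_0\le\mu_1$, and in case 2, $J/I\to0$ and $J/I_{\rm sign}\to1$ as $x\to\infty$.
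\end{enumerate}
\end{cor}

In the cases of part 3, the DRM thus passes from full parametric efficiency to the efficiency of the sign test. The introductory example is well along this path, with $I\approx0.0721$, $J\approx0.0090$ and $I_{\rm sign}\approx0.0067$.

In the same cases, the common value of the slopes at $x_c$ is $c^*=-a-\log(1-a)$ for exponential populations and $c^*=\frac12[m(z)^2-s(z)-\log\{1-s(z)\}]$ for normal ones. Table~\ref{tab} evaluates these formulas. It also gives the target sample size $n^*=(\log20)/c^*$ at which $e^{-c^*n_1}$ equals the usual level $0.05$. This is only a guide, since slopes are asymptotic, but it indicates that the loss matters for the $1\%$ tail at sample sizes in the hundreds and beyond.

\begin{table}[h]
\centering
\caption{The end of parametric efficiency when $G_0=G_1$.}\label{tab}
\begin{tabular}{lrrrrrr}
\toprule
&\multicolumn{3}{c}{Normal}&\multicolumn{3}{c}{Exponential}\\
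\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$p$&$(x_c-\xi)/\sigma_1$&$c^*$&$n^*$&$x_c/\xi$&$c^*$&$n^*$\\
\midrule
0.01&0.105&0.00141&2120&1.049&0.00112&2680\\
0.05&0.304&0.0163&184&1.187&0.0139&215\\
0.10&0.468&0.0448&67&1.344&0.0397&76\\
\bottomrule
\end{tabular}
\end{table}

The finite-sample bound agrees. When $G_0=G_1$ in either family, letting $x\to\infty$ in \eqref{simple} shows that a valid upper confidence limit is finite with probability at most $\alpha(1-p)^{-n_1}$. This is the barrier familiar from distribution-free tolerance limits \citep{wilks}. With $n_1=100$, every $95\%$ upper limit for the $99\%$ quantile that is valid over the DRM is infinite with probability at least $0.86$, for every $n_0$.

\section{Conclusions and discussion}\label{sec:conclusion}

A dominant base sample reduces the DRM to an exponential family together with a possible mass at infinity. That mass has no effect on asymptotic variances at a fixed pair, and we have shown that it has none on the Hodges--Lehmann exponent. It does limit the power and the Bahadur slope of tests that are valid over the DRM, by the amounts given in Theorems~\ref{thm:finite} and~\ref{thm:slope}.

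The results suggest three ways to recover the parametric slope. One may use a bounded basis, if it describes the populations correctly. One may choose a more dispersed base population: in Corollary~\ref{cor:examples}, a large $\mu_0$ gives a wider range of parametric efficiency than a base identical to the target. One may also assume a known bound on the chi-square divergence between the populations, as remarked after the proof of Theorem~\ref{thm:slope}. Assuming only that this divergence is finite does not help, because it is finite for all the pairs used in \eqref{finite}.

The $p$-value \eqref{pvalue} shows that the bounds can be attained, but it is very conservative in small samples. It would be useful to have a convenient test, free of $G_0$, whose power is close to $\pi(\alpha)$.

\appendix
\section{Appendix}

We use four standard facts. The divergence $D$ is jointly lower semicontinuous for weak convergence \citep[Lemma 1.4.3]{de}. Sanov's theorem gives $\limsup n_1^{-1}\log\Pr(\hat F_1\in\mathcal F)\le-\inf_{Q\in\mathcal F}D(Q\|G_1)$ for weakly closed $\mathcal F$ \citep[Theorem 6.2.10]{dz}. The empirical distribution function of $N$ observations is farther than $\delta$ from the true one with probability at most $2e^{-2N\delta^2}$ (the DKW inequality; \citealp{massart}). Finally, if $D(Q\|R)<\infty$ and $\varepsilon>0$, then for any tests $\psi$ of $n_1$ observations,
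\begin{equation}\label{stein}
\E_Q\psi\le o(1)+\exp[n_1\{D(Q\|R)+\varepsilon\}]\,\E_R\psi .
\end{equation}
This follows from the law of large numbers for the log-likelihood ratio.

\subsection{Proof of Lemma~\ref{lem:limit}}

The first part constructs null pairs with hidden mass, and the second shows that there are essentially no others.

\begin{proof}
\emph{Part 1.} Let $\X_j$ be compact intervals increasing to $\X$. Suppose first that $G^\beta(A)\ge p$. Choose $\varepsilon_j\to0$ so that $(1+\varepsilon_j)G^\beta(A\cap\X_j)=G^\beta(A)$ for large $j$. Take $\dd F_0^j\propto\ind_{\X_j}(1+\varepsilon_j\ind_A)\,\dd G_0$, let $F_1^j=V_j$ be its tilt by $\beta$, and put $\kappa_j=1$. Then $F_1^j(A)\ge G^\beta(A)\ge p$, and the required convergence holds.

Now suppose that $G^\beta(A)<p$ and $\beta^\top v\ge0$ for a tail direction $v$. Put $\beta_j=\beta+\varepsilon_jv$, where $\varepsilon_j>0$ and $\varepsilon_j\sup_{\X_j}\|q\|\to0$. Let $V_j$ be the tilt of $G_0(\cdot\mid\X_j)$ by $\beta_j$, with normalizing constant $Z_j$. Then $Z_j\to Z(\beta)$ and $V_j\to G^\beta$ in total variation.

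Since $\beta_j^\top v>0$, the function $\beta_j^\top q$ is unbounded above on $A$. Let $U_j$ be uniform on a compact interval in $A$ on which $e^{\beta_j^\top q}\ge j$. Put $\kappa_j=(1-p)/V_j(B)$, which tends to $\kappa(\beta)<1$, and set
\[
F_1^j=\kappa_jV_j+(1-\kappa_j)U_j,\qquad \dd F_0^j\propto e^{-\beta_j^\top q}\,\dd F_1^j .
\]
This pair is in the DRM and $F_1^j(A)=p$. Before normalization, $F_0^j$ is $(\kappa_j/Z_j)G_0(\cdot\mid\X_j)$ plus a measure of mass at most $1/j$. Hence $F_0^j\to G_0$ in total variation.

\emph{Part 2.} Let $(\eta_j,\beta_j)$ be the parameters of the pairs. After passing to a subsequence, there are two cases.

Suppose that $\|\beta_j\|\to\infty$ and $\beta_j/\|\beta_j\|\to v$. Put $s=\sup_Sv^\top q$. If $t_0\in\X$ and $v^\top q(t_0)<s$, choose $t_1\in S$ with $v^\top q(t_1)>v^\top q(t_0)$. For small open neighbourhoods $N_0,N_1$ of these points and some $c>0$,
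\[
F_1^j(N_0)\le\frac{F_1^j(N_0)}{F_1^j(N_1)}\le\frac{e^{-c\|\beta_j\|}}{F_0^j(N_1)}\to0,
\]
because $\liminf F_0^j(N_1)\ge G_0(N_1)>0$. Thus $R(N_0)=0$. It follows that $R$ gives no mass to $\{t\in\X:v^\top q(t)<s\}$, and (a) holds. If $s=\infty$, it holds because $R(S)=0$.

Suppose instead that $\beta_j\to\beta$ and $e^{\eta_j}\to b\in[0,\infty]$. For continuous $f$ with compact support in $\X$,
\[
e^{-\eta_j}\int f\,\dd F_1^j=\int fe^{\beta_j^\top q}\,\dd F_0^j\to\int fe^{\beta^\top q}\,\dd G_0 .
\]
Therefore $b<\infty$ and $\dd R=be^{\beta^\top q}\dd G_0$ on $\X$. If $b=0$, then (a) holds. Otherwise $\beta\in\Theta$ and $R=aG^\beta$ on $\X$, with $0<a\le1$. Since $B$ is open,
\[
aG^\beta(B)\le\liminf F_1^j(B)\le1-p .
\]
This proves $a\le\kappa(\beta)$ when $G^\beta(A)\ge p$ or $\beta\in\C$.

It remains to show that $\beta\notin\C$ forces $G^\beta(A)\ge p$. In this case $\limsup_j\sup_A\beta_j^\top q<\infty$. Otherwise $\beta_j^\top q(t_j)\to\infty$ along a subsequence with $t_j\in A$, and a limit point of $q(t_j)/\|q(t_j)\|$ would be a tail direction with $\beta^\top v\ge0$. Hence $F_1^j\le CF_0^j$ on $A$ for a constant $C$ and all large $j$. For each $l$,
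\[
p\le\limsup_jF_1^j(A)\le aG^\beta(A\cap\X_l)+C\,G_0(\X\setminus\X_l).
\]
Letting $l\to\infty$ gives $p\le G^\beta(A)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

The two parts of the theorem follow from the corresponding parts of the lemma.

\begin{proof}
If $\kappa(\beta)=0$, there is nothing to prove in \eqref{finite}. Otherwise the pairs in part 1 of the lemma satisfy
\[
\E_{F_0^j,F_1^j}\phi\ge\kappa_j^{n_1}\E_{F_0^j,V_j}\phi\to\kappa(\beta)^{n_1}\E_{G_0,G^\beta}\phi
\]
as $j\to\infty$ with the sample sizes fixed. This is \eqref{finite}. If $\phi$ has level $\alpha$, integrating out the base sample under $G_0$ gives a test $\psi$ that has the same power and obeys the constraints defining $\pi(\alpha)$. The constraint at $\beta^*$ gives \eqref{simple}.

For part 2, let $\psi$ obey those constraints and let $\varepsilon\in(0,1)$. By Condition (ii) and $n_1>d$, the points $q(y_1),\dots,q(y_{n_1})$ almost surely do not lie in one hyperplane. Lusin's theorem therefore gives a compact set $T\subset S^{n_1}$ of such samples, with $G_1^{n_1}(T)\ge1-\varepsilon$, on which $\psi$ is continuous. The function $\psi\ind_T$ is upper semicontinuous on $\bar\X^{n_1}$.

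Let $\phi=(1-\varepsilon)\psi\ind_T$ if the empirical distribution function of the base sample is uniformly within $n_0^{-1/3}$ of $G_0$, and let $\phi=0$ otherwise. Its limiting power is at least $\E_{G_1}\psi-2\varepsilon$. We show that it has level $\alpha$ for large $n_0$.

If not, there are null pairs with $\E\phi>\alpha$ along a sequence $n_0\to\infty$. By the DKW inequality, their base distributions converge weakly to $G_0$. Along a subsequence their target distributions converge to some $R$, and
\[
\alpha\le(1-\varepsilon)\int\psi\ind_T\,\dd R^{n_1}.
\]
In case (a) of the lemma, the integral is zero. In case (b), it is at most $\kappa(\beta)^{n_1}\E_{G^\beta}\psi\le\alpha$. Either is a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slope}}

We prove validity and the converse first, and then obtain both exponents from one bound.

\begin{proof}
There are at most $N_n=(m_0+1)^k(n_1+1)^k$ possible pairs of vectors of cell counts. Under a null pair $(F_0,F_1)$, each has probability at most
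\[
\exp\{-m_0D_k(\hat F_0\|F_0)-n_1D_k(\hat F_1\|F_1)\}\le e^{-\Lambda_n}.
\]
For $\alpha<1$, each pair of vectors with $\hat P_n\le\alpha$ thus has probability at most $\alpha/N_n$. This proves validity. Note that $\log N_n=o(n_1)$.

If $c>J$, choose $\beta$ with $K(\beta)-\log\kappa(\beta)<c$. By \eqref{finite}, the event $\{P_n\le e^{-cn_1}\}$ has probability at most $e^{-cn_1}\kappa(\beta)^{-n_1}$ under $(G_0,G^\beta)$. Integrate out the base sample and apply \eqref{stein} with $Q=G_1$ and $R=G^\beta$. This proves part 1.

Let $\mathcal R$ be the set of all limits $R$ arising in part 2 of Lemma~\ref{lem:limit}. It is closed by a diagonal argument, and hence compact. For $0\le c<\infty$, the set
\[
\mathcal Q_c=\{Q:D(Q\|R)\le c\text{ for some }R\in\mathcal R\}
\]
of distributions on $\bar\X$ is compact by lower semicontinuity. Let $\alpha_n\in(0,1)$ satisfy $-n_1^{-1}\log\alpha_n\to c$. We claim that
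\begin{equation}\label{sanov}
\limsup n_1^{-1}\log\Pr(\hat P_n>\alpha_n)\le-\min_{Q\in\mathcal Q_c}D(Q\|G_1).
\end{equation}

Let $\Omega_n$ be the event that the distribution function of $\hat F_0$ is uniformly within $(n_1/m_0)^{1/4}$ of $G_0$. Since $m_0/n_1\to\infty$, the DKW inequality gives $n_1^{-1}\log\Pr(\Omega_n^c)\to-\infty$.

Fix a metric for weak convergence and $\varepsilon>0$. We show that for large $n$, the event $\Omega_n\cap\{\hat P_n>\alpha_n\}$ forces $\hat F_1$ to lie within $\varepsilon$ of $\mathcal Q_c$. Otherwise there is a sequence of data sets in these events with $\hat F_1$ farther than $\varepsilon$ from $\mathcal Q_c$. For them we can choose null pairs with
\[
m_0D_k(\hat F_0\|F_0^n)+n_1D_k(\hat F_1\|F_1^n)\le\{c+o(1)\}n_1 .
\]
The cells shrink uniformly in $\bar\X$, so moving the mass of each cell to one of its points changes no weak limit. Since $D_k(\hat F_0\|F_0^n)\to0$, Pinsker's inequality gives $F_0^n\to G_0$ weakly. Along a subsequence $\hat F_1\to Q$ and $F_1^n\to R\in\mathcal R$. Lower semicontinuity gives $D(Q\|R)\le c$, so $Q\in\mathcal Q_c$, a contradiction.

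Apply Sanov's theorem to the closed $\varepsilon$-neighbourhood of $\mathcal Q_c$, and let $\varepsilon\to0$. Compactness and lower semicontinuity give \eqref{sanov}.

Now let $Q\ll G_1$ and $R\in\mathcal R$. In case (a) of the lemma, Condition (ii) gives $D(Q\|R)=\infty$. In case (b),
\begin{equation}\label{split}
D(Q\|R)=D(Q\|G^\beta)-\log a\ \ge\ D(Q\|G^\beta)-\log\kappa(\beta).
\end{equation}
Hence $G_1\notin\mathcal Q_c$ when $c<J$, and the right side of \eqref{sanov} is then negative. Together with part 1, this proves part 2.

For fixed $\alpha$ we have $c=0$. By \eqref{split}, each $Q\in\mathcal Q_0$ with $Q\ll G_1$ equals some $G^\beta$ with $\kappa(\beta)=1$. The right side of \eqref{sanov} is therefore at most $-I_{\rm HL}$. Conversely, if $G^\beta(A)\ge p$, then $\hat P_n>\alpha$ has probability at least $1-\alpha$ under $(G_0,G^\beta)$. Applying \eqref{stein} with $Q=G^\beta$ and $R=G_1$ gives
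\[
\liminf n_1^{-1}\log\Pr(\hat P_n>\alpha)\ge-D(G^\beta\|G_1).
\]
This proves part 3.
\end{proof}

\noindent\textbf{Remark.} The proofs of validity and of \eqref{sanov} apply to any subset of $\Null$, with the infimum in $\Lambda_n$ restricted to it. If $a=1$ in every limit of type (b), then $\kappa(\beta)=1$ in \eqref{split}, and the resulting exponents are at least $I$ and $I_{\rm HL}$. This is so for the regular submodel, because $\beta\mapsto G^\beta$ is continuous on the open set $\Theta$. It is also so for the pairs with $\int(\dd F_1/\dd F_0)^2\dd F_0\le C$, because $F_1(E)\le\{CF_0(E)\}^{1/2}$ for all sets $E$ prevents mass from reaching the endpoints.

\subsection{Proof of Theorem~\ref{thm:threshold}}

The proof rests on the convexity of the combined cost of tilting and hiding mass.

\begin{proof}
Since $\Theta$ is open, $q$ is integrable under $G_1$. For a constant $C_0$,
\begin{align*}
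K(\beta)&=\log Z(\beta)-\beta^\top\E_{G_1}q+C_0,\\
M(\beta)&:=K(\beta)+\log G^\beta(B)=\log\int_Be^{\beta^\top q}\,\dd G_0-\beta^\top\E_{G_1}q+C_0 .
\end{align*}
Both functions are smooth on $\Theta$, and strictly convex by Condition (ii). Also $\nabla M(\beta)=\E_{G^\beta}[q\mid B]-\E_{G_1}q$. From the definition of $\kappa$,
\begin{equation}\label{M}
K(\beta)-\log\kappa(\beta)\ge M(\beta)-\log(1-p),
\end{equation}
with equality when $G^\beta(A)\le p$ and $\kappa(\beta)>0$.

\emph{Part 1.} If $q$ is bounded on $A$, then $\C$ is empty and $J=I$. Otherwise $0\in\C$ and $\kappa(0)\ge1-p$, which gives the bound on $J$. Extended by $+\infty$ outside $\Theta$, the function $K$ is convex and lower semicontinuous and has a unique minimizer. Its sublevel sets are therefore compact subsets of $\Theta$. On each of them the distributions $G^\beta$ form a tight family in $\X$, so $G^\beta(A)<p$ throughout once $x$ is close enough to the endpoint. Hence $I\to\infty$.

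For the other parts we use the following observation. Suppose that $\beta'\in\Theta$ satisfies
\begin{equation}\label{obs}
G^{\beta'}(A)\ge p,\qquad M(\beta')\le M(\beta)\ \text{ whenever }G^\beta(A)<p .
\end{equation}
If $G^\beta(A)<p$, the segment from $\beta$ to $\beta'$ contains a point $\beta''$ with $G^{\beta''}(A)=p$. By convexity $M(\beta'')\le M(\beta)$, and so \eqref{M} gives
\[
K(\beta)-\log\kappa(\beta)\ge M(\beta'')-\log(1-p)=K(\beta'')\ge I .
\]
Thus \eqref{obs} implies $J=I$.

\emph{Part 2.} The covariance condition says that $\nabla M(\beta^*)\ne0$. Hence $M(\beta')<M(\beta^*)=\log G_1(B)$ for some $\beta'$. For $p$ close to $G_1(A)$ we have $M(\beta')\le\log(1-p)$. Since $K\ge0$, every $\beta$ with $G^\beta(A)<p$ has $M(\beta)>\log(1-p)$. Both requirements of \eqref{obs} follow.

\emph{Part 3.} Equation \eqref{trunc} says that $\beta^\circ$ is the unique minimizer of $M$. If $p\le p^\circ$, then \eqref{obs} holds with $\beta'=\beta^\circ$. If $p>p^\circ$ and $\beta^\circ\in\C$, then \eqref{M} is an equality at $\beta^\circ$. Hence $J=M(\beta^\circ)-\log(1-p)$, which is the stated value. The set $\{\beta:G^\beta(A)\ge p\}$ avoids a ball around $\beta^\circ$. By strict convexity, the infimum of $M$ outside that ball exceeds $M(\beta^\circ)$. Therefore \eqref{M} gives $I>J$.
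\end{proof}

\subsection{Proof of Theorem~\ref{thm:EL}}

We show that $R_n=o_p(n)$ at the true pair, while values of order $n$ are not very rare under the null hypothesis.

\begin{proof}
With $h_n=n_0\log(n/n_0)+n_1\log(n/n_1)=o(n)$, we can write
\begin{equation}\label{decomp}
\ell=\sum_{i\text{ in base}}\log(n_0w_i)+\sum_{i\text{ in target}}\log(n_1w_i')+h_n .
\end{equation}
Both sums are nonpositive by Jensen's inequality. Taking $w_i=1/n$ and $\beta=0$ gives $\ell=0$. Hence $0\le\hat\ell\le h_n$.

\emph{Step 1: the true pair.} Choose $\beta\in\Theta$ with $G^\beta(A)>p$. For $L\ge1$, put $f_L=\min(1,Le^{-\beta^\top q})$ and take $w_i\propto f_L(z_i)$. Then $w_i'\propto\min\{e^{\beta^\top q(z_i)},L\}$. By Condition (i), the pooled average of any function integrable under both populations converges in probability to its mean under $G_0$.

For large $L$, these weights therefore satisfy the null constraint with probability tending to one. Moreover $\eta=O_p(1)$, and
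\[
\ell/n\to\E_{G_0}\log f_L-\log\E_{G_0}f_L
\]
in probability. This limit tends to zero as $L\to\infty$, since $|\log f_L|\le|\beta^\top q|$ is integrable. Thus $R_n=o_p(n)$.

\emph{Step 2: a distribution that is hard to tilt into the null.} Fix $0<\varepsilon<p/2$. Let $F$ be uniform on a compact interval in $B$. Let $V_n$ have a density supported on a small interval around $x$, disjoint from the support of $F$, on which $\|q-q(x)\|\le n^{-2}$. Choose it so that $V_n(A)=p-\varepsilon$. Call the observations in this small interval \emph{near}. Draw both samples from
\[
\Gamma_n=(1-\varepsilon)V_n+\varepsilon F .
\]
We claim that for some $\gamma>0$, $\hat\ell_0\le-\gamma n$ with probability tending to one. In the rest of this step, constants may depend on $\varepsilon$ but not on $\gamma$ or $n$, and the $o_p(1)$ terms do not depend on the weights.

Consider any admissible $(w,\eta,\beta)$ with $\ell\ge-\gamma n$. Let $u$ be the uniform distribution on the base observations. The first sum in \eqref{decomp} is $-n_0D(u\|w)$. Hence $D(u\|w)\le2\gamma$ for large $n$, and $w$ is within $\sqrt\gamma$ of $u$ in total variation.

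Let $\bar q$ be the target sample mean of $q$. For a unit vector $v$, put $W_i=v^\top\{q(z_i)-\bar q\}$. These numbers are bounded in absolute value by a constant $C$. The covariance of $q$ under $\Gamma_n$ is at least $\varepsilon\,\mathrm{Var}_F(q)$, which is positive definite by Condition (ii). Hence, for some $\lambda>0$ and uniformly in $v$,
\[
\Big|\sum_iw_iW_i\Big|\le O(\sqrt\gamma)+o_p(1),\qquad \sum_iw_iW_i^2\ge\lambda-O(\sqrt\gamma)-o_p(1).
\]
Since $\max(W_i,0)\ge(W_i^2/C+W_i)/2$, for small $\gamma$ we get $\sum_iw_i\max(W_i,0)\ge\lambda/(4C)$ with probability tending to one. There is thus a constant $b>0$ such that $w$ gives mass at least $b$ to $\{i:W_i\ge b\}$, for every $v$. Using $\sum_i\log(nw_i)\le0$, we obtain
\[
-\gamma n\le\ell\le n_1(\eta+\beta^\top\bar q)=-n_1\log\sum_iw_ie^{\beta^\top\{q(z_i)-\bar q\}}\le-n_1(b\|\beta\|+\log b).
\]
Therefore $\|\beta\|=O(n)$, and $w_i'/w_i$ varies by a factor $1+O(1/n)$ over the near observations. Every observation in $A$ is near, so
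\[
\sum_iw_i'\ind_A(z_i)\le\{1+O(1/n)\}\frac{\sum_iw_i\ind_A(z_i)}{\sum_{i\text{ near}}w_i}\le p-\varepsilon+O(\sqrt\gamma)+o_p(1).
\]
For small $\gamma$ this is less than $p$ with probability tending to one. No such weights satisfy the null constraint, which proves the claim. Consequently $\Pr_{\Gamma_n,\Gamma_n}(R_n\ge2\gamma n)\to1$.

\emph{Step 3: transfer to the null.} Apply \eqref{finite} with $\Gamma_n$ as the base distribution and $\beta=0\in\C$. Since $p-2\varepsilon\le\Gamma_n(A)<p$,
\[
\sup_{\Null}\Pr(R_n\ge2\gamma n)\ge\{1-o(1)\}\Big(\frac{1-p}{1-p+2\varepsilon}\Big)^{n_1}.
\]
By Step 1, the observed $R_n$ is below $2\gamma n$ with probability tending to one. On that event, $-n_1^{-1}\log P_n^{\rm EL}\le2\varepsilon/(1-p)+o(1)$. Since $\varepsilon$ is arbitrary, the slope is zero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}

In each family we solve \eqref{trunc} and check whether the solution lies in $\C$.

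\begin{proof}
\emph{Part 1.} Rescale so that $\mu_1=1$, and index the submodel by the rate $r>0$. Then $\xi=\log(1/p)>2$ and $K(r)=r-1-\log r$. The cone $\C$ corresponds to $r\le1/\mu_0$. The parametric null is $r\le r_x=\xi/x<1$, so $I=K(r_x)=M(r_x)-\log(1-p)$.

The truncated mean $1/r-x/(e^{rx}-1)$ decreases from $x/2>1$ to $0$, so \eqref{trunc} has a solution $r^\circ$. At $r_x$ the truncated mean equals $x(1-a)/\xi$. Hence $r^\circ\le r_x$, which means $p\le p^\circ$, if and only if $x\le\xi/(1-a)$. In that case $J=I$.

Otherwise $M$ is strictly decreasing on $[r_x,r^\circ]$. If $r_x<1/\mu_0$, equality in \eqref{M} at a rate slightly above $r_x$ gives $J<I$. If $r_x\ge1/\mu_0$, then $\kappa$ vanishes outside the parametric null and $J=I$.

\emph{Part 2.} Standardize so that $G_1=N(0,1)$; then $x>z>1$. The only tail direction is $(0,1)^\top$, so $N(\mu,\sigma^2)$ corresponds to a point of $\C$ exactly when $\sigma\ge\sigma_0$. With $u=(x-\mu)/\sigma$, equation \eqref{trunc} reads $\mu=\sigma m(u)$ and $\sigma^2\{1-s(u)\}=1$. It is thus solved exactly when
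\[
x=X(u):=\frac{u+m(u)}{\sqrt{1-s(u)}} .
\]
For a standard normal $Y$, $X(u)$ is the ratio of the mean to the standard deviation of $u-Y$ given $Y<u$. It is continuous and tends to $\infty$ as $u\to\infty$. It tends to $1$ as $u\to-\infty$, because the conditional density of $|u|(u-Y)$ is then proportional to $\exp\{-t-t^2/(2u^2)\}$ on $t>0$. It is injective because the solution of \eqref{trunc} is unique.

Hence $X$ is an increasing bijection from $\R$ onto $(1,\infty)$, and $\beta^\circ$ exists. It has $\sigma>1\ge\sigma_0$, so $\beta^\circ\in\C$. Finally, $p\le p^\circ$ if and only if $u\le z$, that is, $x\le X(z)$. Part 3 of Theorem~\ref{thm:threshold} gives the result.

\emph{Part 3.} In these cases $\beta^*\in\C$, so $J\le-\log(1-p)$ by \eqref{J}. The sign test is valid, so $I_{\rm sign}\le J$ by Theorem~\ref{thm:slope}. As $x\to\infty$, we have $I_{\rm sign}\to-\log(1-p)$, while $I\to\infty$ by Theorem~\ref{thm:threshold}.
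\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1979)]{anderson}
J.~A. Anderson. Multivariate logistic compounds. \emph{Biometrika}, 66:17--26, 1979.

\bibitem[Bahadur(1971)]{bahadur}
R.~R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.

\bibitem[Bahadur and Savage(1956)]{bs}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.}, 27:1115--1122, 1956.

\bibitem[Chen and Liu(2013)]{chenliu}
J.~Chen and Y.~Liu. Quantile and quantile-function estimations under density ratio model. \emph{Ann. Statist.}, 41:1669--1692, 2013.

\bibitem[Chen(2026)]{ycchen}
Y.-C. Chen. On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610, 2026.

\bibitem[Csisz\'ar and Mat\'u\v{s}(2005)]{cm}
I.~Csisz\'ar and F.~Mat\'u\v{s}. Closures of exponential families. \emph{Ann. Probab.}, 33:582--600, 2005.

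\bibitem[Dembo and Zeitouni(1998)]{dz}
A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.

\bibitem[Dupuis and Ellis(1997)]{de}
P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.

\bibitem[Hodges and Lehmann(1956)]{hl}
J.~L. Hodges and E.~L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 27:324--335, 1956.

\bibitem[Hoeffding(1965)]{hoeffding}
W.~Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36:369--401, 1965.

\bibitem[Honda and Takemura(2010)]{ht}
J.~Honda and A.~Takemura. An asymptotically optimal bandit algorithm for bounded support models. In \emph{Proceedings of COLT}, pages 67--79, 2010.

\bibitem[Kitamura(2001)]{kitamura}
Y.~Kitamura. Asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica}, 69:1661--1672, 2001.

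\bibitem[Kitamura et~al.(2012)]{kss}
Y.~Kitamura, A.~Santos, and A.~M. Shaikh. On the asymptotic optimality of empirical likelihood for testing moment restrictions. \emph{Econometrica}, 80:413--423, 2012.

\bibitem[Ma et~al.(2026)]{ma}
Y.~Ma, W.~Zhuang, and H.~Liu. Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261, 2026.

\bibitem[Massart(1990)]{massart}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem[Owen(2007)]{owen}
A.~B. Owen. Infinitely imbalanced logistic regression. \emph{J. Mach. Learn. Res.}, 8:761--773, 2007.

\bibitem[Tusn\'ady(1977)]{tusnady}
G.~Tusn\'ady. On asymptotically optimal tests. \emph{Ann. Statist.}, 5:385--393, 1977.

\bibitem[Wilks(1941)]{wilks}
S.~S. Wilks. Determination of sample sizes for setting tolerance limits. \emph{Ann. Math. Statist.}, 12:91--96, 1941.

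\bibitem[Zhang and Chen(2023)]{zc}
A.~G. Zhang and J.~Chen. Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103, 2023.

\bibitem[Zhang et~al.(2021)]{zzc}
A.~G. Zhang, G.~Zhu, and J.~Chen. Empirical likelihood ratio test on quantiles under a density ratio model. \emph{Electron. J. Stat.}, 15:6191--6227, 2021.

\end{thebibliography}

\end{document}
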